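# A SHORT PROOF OF MINIMAX BOUNDS FOR ENTIRE DENSITIES

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Ibragimov's theorem on the minimax $L_p(R^1)$ risk, $2\le p\le\infty$, for entire probability densities satisfying $|f(x+iy)|\le M\exp\{c|y|^\rho\}$, $\rho>1$. A separate argument gives his $L_p$ rates, $1\le p\le\infty$, for two classes of analytic signals observed in Gaussian white noise on a bounded interval.

*AMS subject classifications:* 62G05, 62G07, 62G20.
*Keywords and phrases:* Density estimation, Entire functions, Minimax bounds.

## 1 Introduction

This note simplifies proofs from Ibragimov's paper [1] on the estimation of analytic functions. An unknown real function $f$ on a set $D\subset R^1$ lies in a given class $\mathbf F$, and one seeks the order of the minimax risk

$$\Delta_p(\mathbf F)=\inf_{\hat f}\sup_{f\in\mathbf F}\mathbf E_f\|\hat f-f\|_p .$$

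Here $\|\cdot\|_p$ is the norm of $L_p(D)$ and $\hat f$ runs over all estimators. Two observation schemes will occur, numbered as in [1].

**Problem I** The set $D=[a,b]$ is bounded and the data are $dX_\varepsilon(t)=f(t)dt+\varepsilon\,dw(t)$, $t\in D$, where $w$ is a standard Wiener process and $\varepsilon\to0$.

**Problem II** The set $D$ is the whole line and the data are independent variables $X_1,\dots,X_n$ with density $f$, where $n\to\infty$.

The paper [1] is partly a survey. We take as its main result Theorem 4.1, on Problem II, which has the first and longest proof there. Section 2 proves this theorem in full. Section 3, which is independent of Section 2, treats Problem I and proves the opening Theorem 2.1 of [1] together with its Theorem 4.8. No lemma of [1] and no general minimax or empirical process theorem is used.

The letter $C$ stands for positive constants that depend only on $p$, $D$ and the parameters of the class, and may change from line to line. We write $A\asymp B$ if $A/B$ lies between two such constants. Throughout, $n$ is sufficiently large and $\varepsilon$ sufficiently small.

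## 2 Entire densities

For $M,c>0$ and $\rho>1$, let $\mathbf F_1=\mathbf F_1(M,c,\rho)$ be the set of probability densities on the line that extend to entire functions with

$$|f(x+iy)|\le M\exp\{c|y|^\rho\}\qquad\text{for all real }x,y .$$

**Theorem 2.1 (Ibragimov [1, Theorem 4.1])** *In Problem II, for any $M,c>0$ and $\rho>1$,*

$$\begin{aligned}
\Delta_p(\mathbf F_1)&\asymp n^{-1/2}(\ln n)^{(\rho-1)/(2\rho)},\qquad 2\le p<\infty,\\
\Delta_\infty(\mathbf F_1)&\asymp n^{-1/2}(\ln n)^{(\rho-1)/(2\rho)}\sqrt{\ln\ln n},
\end{aligned}\tag{2.1}$$

*with constants determined by $M,c,\rho,p$.*

The proof in [1] bounds the bias through the decay of the characteristic function and the Hausdorff–Young inequality. For the stochastic term it uses Rosenthal's inequality, a combinatorial estimate of high moments and Nikolskii's inequality. Its lower bounds rest on a Fano-type lemma of Hasminskii and Ibragimov [2], and for finite $p$ they are only outlined. Lounici and Nickl [3] obtain the corresponding sup-norm upper bound for supersmooth densities by Vapnik–Chervonenkis theory. Their lower bound is stated for Fourier decay exponents $s\le1$, whereas here $s=\rho/(\rho-1)>1$.

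In the proof below, one residue gives the bias and one exponential moment controls the stochastic term for all $p$. Both lower bounds follow from the Cauchy–Schwarz inequality on a single family of densities, for which the second moment of the likelihood ratio is known exactly.

**Proof of Theorem 2.1. Upper bounds.** We use the de la Vallée Poussin kernel

$$V(x)=\frac{\cos x-\cos2x}{\pi x^2}=\frac{2\sin(3x/2)\sin(x/2)}{\pi x^2}.$$

It is smooth, $|V|\le1/2$, and both $V$ and $V'$ are $O(x^{-2})$ at infinity. Set

$$f_T(x)=\frac Tn\sum_{j=1}^nV\big(T(X_j-x)\big),\qquad T=(c+1)(\ln n)^{(\rho-1)/\rho}.$$

*1. Bias.* Fix a real $x$ and put

$$g(z)=f(x+z)\,\frac{e^{iTz}-e^{2iTz}}{\pi Tz^2}.$$

The integral of $\operatorname{Re}g$ over the real line is $\mathbf Ef_T(x)$. The function $g$ is analytic except for at most a simple pole at $0$, with residue $f(x)/(\pi i)$. It is $O(|z|^{-2})$ at infinity in each strip $0\le\operatorname{Im}z\le y$. Cauchy's theorem therefore gives, for $y>0$,

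$$\text{p.v.}\int_{-\infty}^\infty g(t)\,dt=f(x)+\int_{-\infty}^\infty g(t+iy)\,dt .$$

Take real parts and choose $y=(\ln n)^{1/\rho}$, so that $cy^\rho-Ty=-\ln n$. The bias $b_T=\mathbf Ef_T-f$ then satisfies

$$|b_T(x)|\le\frac{2Me^{cy^\rho-Ty}}{\pi T}\int_{-\infty}^\infty\frac{dt}{t^2+y^2}=\frac{2M}{nTy}\le\frac{2M}n .$$

Also $\|b_T\|_1\le\|V\|_1+1$, because $f$ is a density. Hence

$$\|b_T\|_p\le\|b_T\|_1^{1/p}\|b_T\|_\infty^{1-1/p}\le Cn^{-1/2},\qquad2\le p\le\infty.\tag{2.2}$$

*2. The stochastic term.* Put $Z=\sqrt{n/T}\,(f_T-\mathbf Ef_T)$. The variable $Z(x)$ is a sum of $n$ independent centred terms. Each has modulus at most $\sqrt{T/n}$ and variance at most $v(x)/n$, where

$$v(x)=\int TV^2(Tt)f(x+t)\,dt,\qquad v\le M\|V\|_2^2,\qquad\int v=\|V\|_2^2 .$$

Since $e^u\le1+u+u^2$ for $|u|\le1$, we have

$$\mathbf Ee^{sZ(x)}\le\big(1+s^2v(x)/n\big)^n\le e^{s^2v(x)},\qquad|s|\le\sqrt{n/T}.$$

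Apply this with $s=\pm2\lambda$, and use $2\sinh^2u=\cosh2u-1$ and $e^u-1\le ue^u$. For $0<2\lambda\le\sqrt{n/T}$ we get

$$\mathbf E\|\sinh\lambda Z\|_2^2\le\frac12\int\big(e^{4\lambda^2v}-1\big)\le2\lambda^2\int ve^{4\lambda^2v}\le e^{C\lambda^2}.\tag{2.3}$$

If $2\le p<\infty$, then $|u|^p\le C\sinh^2u$ for all real $u$. So (2.3) with $\lambda=1$ gives $\mathbf E\|Z\|_p\le C$.

Now let $p=\infty$. The function $Z$ is continuously differentiable and vanishes at infinity. Integrating the derivative of $\cosh\lambda Z$ gives

$$\cosh(\lambda\|Z\|_\infty)\le1+\int|\lambda Z'\sinh\lambda Z|\le1+\lambda^2\|Z'\|_2^2+\|\sinh\lambda Z\|_2^2 .$$

The variance bound above, with $TV'$ in place of $V$, shows that $\mathbf E\|Z'\|_2^2\le T^2\|V'\|_2^2$. For $\lambda=\sqrt{\ln T}$, Jensen's inequality and (2.3) now yield

$$\exp\{\lambda\mathbf E\|Z\|_\infty\}\le2\,\mathbf E\cosh(\lambda\|Z\|_\infty)\le T^C,$$

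that is, $\mathbf E\|Z\|_\infty\le C\sqrt{\ln T}$. Since $f_T-f=b_T+\sqrt{T/n}\,Z$, these estimates and (2.2) prove both upper bounds in (2.1).

**Lower bounds.** As $\rho>1$, we can fix $\gamma\in(0,1]$ such that $\gamma e^{|y|}\le Me^{c|y|^\rho}$ for all $y$. The Fejér density

$$f_0(z)=\frac{1-\cos\gamma z}{\pi\gamma z^2}=\frac1{2\pi}\int_{-\gamma}^\gamma\Big(1-\frac{|t|}\gamma\Big)e^{itz}dt$$

satisfies $|f_0(x+iy)|\le\gamma e^{|y|}/(2\pi)$, and its minimum $m$ on $[-\pi,\pi]$ is positive. Its characteristic function $(1-|t|/\gamma)_+$ vanishes at the nonzero integers. Thus every trigonometric polynomial $Q$ satisfies

$$\int_{-\infty}^\infty Q(x)f_0(x)\,dx=\frac1{2\pi}\int_{-\pi}^\pi Q(x)\,dx.\tag{2.4}$$

Write $|\cdot|_p$ for the $L_p$ norm on $[-\pi,\pi]$ with respect to the probability measure $dx/(2\pi)$.

Define $Y>0$ by $cY^\rho=\frac14\ln n$, and let $N=\lfloor cY^{\rho-1}\rfloor-1$. Then $N\asymp(\ln n)^{(\rho-1)/\rho}$ and

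$$(N+1)|y|\le c\max(Y,|y|)^\rho\le\tfrac14\ln n+c|y|^\rho.\tag{2.5}$$

Let $H$ be the $2N$-dimensional real space spanned by $\cos kx$ and $\sin kx$, $1\le k\le N$. Our family is

$$f_h=f_0\,(1+h),\qquad h\in B=\big\{h\in H:\ |h|_2\le\sqrt{N/n}\big\}.$$

We check that it lies in $\mathbf F_1$. Each complex Fourier coefficient of $h\in B$ has modulus at most $\sqrt{N/n}$. Therefore $|h(x+iy)|\le\eta e^{N|y|}$, where $\eta=2N\sqrt{N/n}=o(n^{-1/4})$. In particular $f_h\ge0$ on the line, and $\int f_h=1$ by (2.4). By (2.5),

$$|f_h(x+iy)|\le\frac\gamma{2\pi}\big(e^{|y|}+\eta e^{(N+1)|y|}\big)\le\frac{M+\eta n^{1/4}}{2\pi}\,e^{c|y|^\rho}\le Me^{c|y|^\rho}.$$

**Lemma 2.2** *Let $\mu$ be a probability measure on $\{h\in B:|h|_2\le r\}$. Suppose that $\mu\{h:|g-h|_p<\delta\}\le\beta$ for every measurable function $g$. Then*

$$\Delta_p(\mathbf F_1)\ge m\delta\Big(1-\sqrt{\beta e^{nr^2}}\Big).$$

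**Proof** Given an estimator $\hat f$, put $\hat h=\hat f/f_0-1$ on $[-\pi,\pi]$, and let $A_h$ be the event $|\hat h-h|_p<\delta$. Outside $A_h$ we have $\|\hat f-f_h\|_p\ge m\delta$.

Let $\mathbf P_h$ be the law of the sample under $f_h$. Its density with respect to $\mathbf P_0$ is $L_h=\prod_j(1+h(X_j))$. By (2.4),

$$\mathbf E_0L_h^2=(1+|h|_2^2)^n\le e^{nr^2}.$$

The Cauchy–Schwarz inequality for $\mu\times\mathbf P_0$ gives

$$\int\mathbf P_h(A_h)\,d\mu=\int\mathbf E_0\big(L_h\mathbf 1_{A_h}\big)d\mu\le\Big(e^{nr^2}\,\mathbf E_0\,\mu\{h:|\hat h-h|_p<\delta\}\Big)^{1/2}\le\sqrt{\beta e^{nr^2}}.$$

The maximal risk is at least its $\mu$-average, and the lemma follows. ∎

For $2\le p<\infty$, take $\mu$ uniform on the Euclidean ball $B$, with $r=\sqrt{N/n}$ and $\delta=r/2$. Since $|\cdot|_p\ge|\cdot|_2$, the set $\{h\in H:|g-h|_p<\delta\}$, if nonempty, lies in the ball of radius $r/2$ about the orthogonal projection of $g$ on $H$. Comparing volumes, we may take $\beta=2^{-2N}$. Then $\beta e^{nr^2}=(e/4)^N\to0$, so

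$$\Delta_p(\mathbf F_1)\ge\frac m4\sqrt{\frac Nn}.$$

For $p=\infty$, take $\mu$ uniform on the $N$ functions

$$h_j(x)=\frac\alpha N\sum_{k=1}^N\cos k\Big(x-\frac{2\pi j}N\Big),\qquad\alpha=\sqrt{\frac{N\ln N}n},\qquad1\le j\le N.$$

They satisfy $|h_j|_2^2=(\ln N)/(2n)=:r^2$, and so belong to $B$. For $1\le l\le N$, the value $h_j(2\pi l/N)$ equals $\alpha$ if $l=j$ and $0$ otherwise. Hence $|h_j-h_l|_\infty\ge\alpha$ for $j\ne l$, and we may take $\delta=\alpha/2$ and $\beta=1/N$. Then $\beta e^{nr^2}=N^{-1/2}\to0$, so

$$\Delta_\infty(\mathbf F_1)\ge\frac m4\sqrt{\frac{N\ln N}n}.$$

As $N\asymp(\ln n)^{(\rho-1)/\rho}$, these are the lower bounds in (2.1). ∎

**Remark 2.1** The individual devices have earlier sources. Kernels of de la Vallée Poussin type are used for density estimation in [2] and by Stepanova [4], who also considers pointwise exponential moments of the stochastic term. Bounding a supremum through an integrated exponential moment goes back to Salem and Zygmund [5]. Lemma 2.2 is a version of the chi-squared small-ball bound of Chen, Guntuboyina and Zhang [6, inequality (8)]. Duchi and Wainwright [7] use volumes in place of packings. Identity (2.4) is a familiar case of Poisson summation, and orthogonal perturbations of a fixed density appear, with Hermite functions, in Kim [8]. The simplification comes from combining these devices through (2.3) and the family $f_0(1+h)$.

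## 3 Analytic signals on an interval

We consider two classes of functions that are real on $[a,b]$, with parameters $M,c,\rho>0$.

1. $\mathbf F_0(G,M)$ consists of the functions analytic and bounded by $M$ in a given bounded complex region $G\supset[a,b]$.
2. $\mathbf F_2(M,c,\rho)$ consists of the entire functions with $|f(z)|\le M\exp\{c|z|^\rho\}$.

Put

$$r_p(N)=\begin{cases}N^{1/2},&1\le p<4,\\ N^{1/2}(\ln N)^{1/4},&p=4,\\ N^{1-2/p},&4<p\le\infty.\end{cases}$$

**Theorem 3.1 (Ibragimov [1, Theorems 2.1 and 4.8])** *In Problem I, for $1\le p\le\infty$,*

$$\Delta_p(\mathbf F)\asymp\varepsilon\,r_p(\nu),$$

*where $\nu=\ln(1/\varepsilon)$ for $\mathbf F=\mathbf F_0$, and $\nu=\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ for $\mathbf F=\mathbf F_2$.*

The first case is proved in [9], and the second is derived in [1] with the help of estimates from [9]. The lower bounds there need separate constructions for $p<4$, $p=4$ and $p>4$. We keep Ibragimov's estimator and the classical Bernstein argument for its bias. For the lower bound we use a Gaussian prior, as in Pinsker [10], and then exchange signal and noise. This symmetrization covers all $p$ at once.

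**Proof of Theorem 3.1** An affine change of variable reduces the problem to $[a,b]=[-1,1]$. It multiplies $\varepsilon$ by a constant and replaces $G$ by its image. It carries $\mathbf F_2$ to a class lying between two classes of the same form with the same $\rho$.

Let $\mathcal P_N$, $N\ge2$, be the space of real polynomials of degree less than $N$, and let $P_0,\dots,P_{N-1}$ be an orthonormal basis of it in $L_2[-1,1]$. Put

$$\sigma_N^2(x)=\sum_{k<N}P_k^2(x)=\max\{Q^2(x):\ Q\in\mathcal P_N,\ \|Q\|_2=1\}.$$

We need the classical estimate of the Christoffel function $\sigma_N^{-2}$ (see [11]), and we include its proof.

**Lemma 3.2** *Uniformly in $0\le\theta\le\pi$ and $N\ge2$,*

$$\sigma_N^2(\cos\theta)\asymp\frac N{\sin\theta+1/N}.$$

*Consequently $\|\sigma_N\|_p\asymp r_p(N)$, and $\|Q\|_\infty\le CN\|Q\|_2$ for $Q\in\mathcal P_N$.*

**Proof** Let $Q\in\mathcal P_N$ and $\|Q\|_2=1$. Write $Q^2(\cos\theta)\sin\theta=\sum_{1\le k<2N}s_k\sin k\theta$. The left side is nonnegative on $[0,\pi]$ and has integral $1$ there, so $|s_k|\le2/\pi$. The upper estimate follows from $|\sin k\theta/\sin\theta|\le\min(k,1/\sin\theta)$.

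For the lower estimate, let $K(u)=\big(\sin(Nu/2)/(N\sin(u/2))\big)^2$. This is an even trigonometric polynomial of degree $N-1$, with $K(0)=1$ and $0\le K(u)\le\min\{1,\pi^2/(Nu)^2\}$ for $|u|\le\pi$. Define $Q\in\mathcal P_N$ by $Q(\cos u)=K(u-\theta)+K(u+\theta)$. Then $Q(\cos\theta)\ge1$ and

$$\|Q\|_2^2\le2\int_{-\pi}^\pi K^2(u)(\sin\theta+|u|)\,du\le C\Big(\frac{\sin\theta}N+\frac1{N^2}\Big).$$

This proves the pointwise relation. It gives $\|\sigma_N\|_\infty\asymp N$ and, for finite $p$,

$$\|\sigma_N\|_p^p\asymp N^{p/2}\int_0^{\pi/2}\frac{\theta\,d\theta}{(\theta+1/N)^{p/2}}\asymp r_p(N)^p.\qquad∎$$

**Upper bounds.** Let $\Pi$ be the orthogonal projection on $\mathcal P_N$. Our estimator is

$$f_N=\sum_{k<N}P_k\int_{-1}^1P_k\,dX_\varepsilon=\Pi f+\varepsilon z_N,\qquad z_N=\sum_{k<N}\xi_kP_k,$$

where the $\xi_k=\int P_k\,dw$ are independent standard normal variables.

*1. Bias.* Suppose $f((z+z^{-1})/2)$ is analytic and bounded by $M_R$ on the annulus $1/R\le|z|\le R$. Its Laurent coefficients are symmetric in $k$ and have modulus at most $M_RR^{-|k|}$. Keeping the terms with $|k|<N$ gives $Q\in\mathcal P_N$ with $\|f-Q\|_\infty\le2M_RR^{-N}/(1-R^{-1})$. By Lemma 3.2,

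$$\|f-\Pi f\|_\infty\le\|f-Q\|_\infty+CN\|\Pi(f-Q)\|_2\le\frac{CNM_RR^{-N}}{1-R^{-1}}.$$

For $\mathbf F_0$ take a fixed $R>1$ close to $1$, and $M_R=M$. For $\mathbf F_2$ take $R=N^{1/\rho}$ and $M_R=Me^{cN}$. In both cases the bias is at most $\varepsilon$ when $N=\lceil C_0\nu\rceil$ with a large constant $C_0$.

*2. The stochastic term.* The variable $z_N(x)$ is centred normal with variance $\sigma_N^2(x)$. For finite $p$ this gives $\mathbf E\|z_N\|_p^p=C\|\sigma_N\|_p^p$, hence $\mathbf E\|z_N\|_p\le Cr_p(N)$. Lemma 3.2 applied to $z_N^3\in\mathcal P_{3N}$ gives $\|z_N\|_\infty\le CN^{1/3}\|z_N\|_6$. Therefore $\mathbf E\|z_N\|_\infty\le CN^{1/3}r_6(N)=CN$. The upper bounds follow.

**Lower bounds.** Now take $N=\lfloor\kappa\nu\rfloor$ with a small constant $\kappa>0$. We first show that

$$\{Q\in\mathcal P_N:\ \|Q\|_2\le2\varepsilon\sqrt N\}\subset\mathbf F.\tag{3.1}$$

The coefficients of $Q$ in the Chebyshev polynomials $T_k$ have modulus at most $2\|Q\|_\infty$. The recurrence $T_{k+1}=2zT_k-T_{k-1}$ gives $|T_k(z)|\le(2|z|+1)^k$. By Lemma 3.2, the polynomials in (3.1) therefore satisfy

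$$|Q(z)|\le C\varepsilon N^3(2|z|+1)^N .$$

For $\mathbf F_0$, the right side tends to zero uniformly on $G$ if $\kappa$ is small. For $\mathbf F_2$, note that $(2t+1)e^{-ct^\rho/N}\le CN^{1/\rho}$ for all $t\ge0$. Thus

$$|Q(z)|e^{-c|z|^\rho}\le C\varepsilon N^3(CN^{1/\rho})^N=\varepsilon^{1-\kappa/\rho+o(1)},$$

which tends to zero if $\kappa<\rho$. This proves (3.1).

Put $W=\varepsilon z_N$. Let the signal be a random polynomial $U$ that has the same law as $W$ and is independent of $w$. Then

$$dX_\varepsilon=(U+W)\,dt+\varepsilon\,dw^\perp,\qquad dw^\perp=dw-z_N\,dt.$$

The process $w^\perp$ and the $\xi_k$ are jointly Gaussian and uncorrelated, so $U$, $W$ and $w^\perp$ are independent. Exchanging $U$ and $W$ thus preserves their joint law with $w^\perp$, and it leaves the data, and hence any estimator $\hat f$, unchanged.

The symmetric event $A=\{\|U\|_2^2+\|W\|_2^2\le4N\varepsilon^2\}$ has probability at least $1/2$ by Markov's inequality. On it $U\in\mathbf F$, by (3.1). The triangle and Minkowski inequalities now give

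$$\begin{aligned}
2\sup_{f\in\mathbf F}\mathbf E_f\|\hat f-f\|_p&\ge2\,\mathbf E\,\mathbf 1_A\|\hat f-U\|_p=\mathbf E\,\mathbf 1_A\big(\|\hat f-U\|_p+\|\hat f-W\|_p\big)\\
&\ge\mathbf E\,\mathbf 1_A\|U-W\|_p\ge\big\|\mathbf E\,\mathbf 1_A|U-W|\,\big\|_p .
\end{aligned}$$

The variable $U(x)-W(x)$ is centred normal with variance $2\varepsilon^2\sigma_N^2(x)$. Its modulus exceeds $\varepsilon\sigma_N(x)/4$ with probability at least $3/4$. Hence $\mathbf E\,\mathbf 1_A|U(x)-W(x)|\ge\varepsilon\sigma_N(x)/16$ for every $x$, and

$$\Delta_p(\mathbf F)\ge\frac\varepsilon{32}\|\sigma_N\|_p\asymp\varepsilon\,r_p(\nu),\qquad1\le p\le\infty.\qquad∎$$
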